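# Convex Sketching For Frequency Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braverman and Ostrovsky proposed to view their recursive sketch for $F_k$ as a dimension reduction, in contrast with estimators built on medians. Their heavy hitters oracle, however, still takes medians. We determine the cost of requiring the entire estimator to be a norm, or more generally a convex function, of an oblivious linear sketch.

Fix $k>1$ with $k\ne2$, and a constant distortion greater than one. For failure probability $1/n$, the optimal sketch dimension is $n^{\max\{1/k,\,1-2/k\}}$ up to polylogarithmic factors. Thus convexity is essentially free for $k\ge3$. It costs a polynomial factor for $1<k<3$, $k\neq 2$, and about $\sqrt n$ rows are needed on both sides of the Euclidean case. We also give the full dependence on the failure probability $\delta\le1/50$, up to factors polylogarithmic in $n/\delta$.

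For $k=1$, $\delta\le 1/50$ and large $n$, we show that an oblivious $(1+\epsilon)$-embedding of $d$-dimensional subspaces into any normed space needs $\exp(\Omega(d/(\epsilon\delta)))$ rows. This matches the embedding of Li, Woodruff and Yasuda up to logarithms in the exponent. Finally, for inverse-polynomial $\delta\le1/(50n)$, we characterize the dimension for every symmetric norm, up to polylogarithmic factors in dimension and distortion.

# 1 Introduction

The $k$-th frequency moment of a vector $x\in\mathbb R^n$ is $F_k=\sum_i|x_i|^k=\|x\|_k^k$. Since the work of Alon, Matias and Szegedy [1], the main tool for approximating it has been a random linear map $S$, followed by an estimator applied to $Sx$. We study the following class of estimators.

**Definition 1.1.** *A* convex sketch *of dimension $r\ge1$ is a random pair $(S,N)$, where $S$ is an $r\times n$ matrix and $N$ is a seminorm on $\mathbb R^r$. The seminorm may depend on $S$, but neither depends on the input.*

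**Definition 1.2.** *A convex sketch is a $(D,\delta)$-sketch for a norm $\|\cdot\|$ on $\mathbb R^n$ if, for every $x$,*
$$P\big(\|x\|\le N(Sx)\le D\|x\|\big)\ge1-\delta .$$

Every estimator with convex sublevel sets can be put in this form (Fact 2.1). Convexity is what turns a sketch into a dimension reduction: estimated distances obey the triangle inequality, and regression remains a convex problem after sketching. The closest earlier results are these.

- **Arbitrary estimators.** For $k\le2$, Indyk's median estimator [14] uses $O(\epsilon^{-2}\log(1/\delta))$ rows. For $k>2$, the dimension is $n^{1-2/k}$ up to factors polynomial in $\epsilon^{-1}\log(n/\delta)$ [15, 8, 4, 6]. Błasiok et al. [7] treat all symmetric norms.

- **Convex estimators, $k>1$.** For $k=2$, the Johnson–Lindenstrauss lemma [16] gives $O(\epsilon^{-2}\log(1/\delta))$ rows. For $k<2$, stable variables embed $\ell_k$ into $\ell_1$; see [17]. For $k>2$, Andoni [3], following [4], maps $\ell_k^n$ into $\ell_\infty$ with $O(n^{1-2/k}\log n)$ rows, constant distortion and constant failure probability.

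- **Convex estimators, $k=1$.** Li, Woodruff and Yasuda [19] embed $d$-dimensional subspaces obliviously into $\ell_1$ with $\exp(\tilde O(d/(\epsilon\delta)))$ rows. The lower bound they compare with is $2^{\Omega(\sqrt d)}$, due to Wang and Woodruff [22], and it assumes that the target is $\ell_1$. The lower bounds for point sets in [11, 9, 18] also fix the target norm.

**Main Technical Challenge:** Braverman and Ostrovsky [8] pointed out that algorithms for large moments rely on medians to raise their success probability. They made the step from heavy hitters to $F_k$ linear, which leaves the medians inside Count-Sketch [10]. Can one remove them altogether?

An algorithm must cope with rare events. A large coordinate occasionally survives subsampling and is scaled up, and a convex estimator cannot discard it. A lower bound must handle every target norm. The natural approach compares $\ell_k^n$ with Euclidean space, but it suggests only $n^{|1-2/k|}$, which becomes trivial near $k=2$.

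**Our Results:** For $k>1$, put $\kappa=\max\{0,1-2/k\}$ and

$$\mu_k(n,\delta)=\max_{1\le s\le n}\ \min\{s^{1/k},\delta^{-1/(k-1)}\}\,(n/s)^{\kappa}.$$

Explicitly,

$$\mu_k(n,\delta)=\begin{cases}\min\{n^{1/k},\ \delta^{-1/(k-1)}\}, & 1<k<2,\\[2pt] \min\{n^{1/k},\ n^{1-2/k}\,\delta^{-(3-k)/(k-1)}\}, & 2<k<3,\\[2pt] n^{1-2/k}, & k\ge3.\end{cases}$$

For fixed $k>1$, we construct a $(1+\epsilon,\delta)$-sketch for $\ell_k^n$ of dimension $\mu_k(n,\delta)\,(\epsilon^{-1}\log(2n/\delta))^{O(1)}$ (Theorem 2.6). Conversely, for fixed $k>1$ with $k\ne2$, fixed $D$ and $\delta\le1/50$, every $(D,\delta)$-sketch satisfies

$$r\log(2r)=\Omega(\mu_k(n,\delta))$$

(Theorem 4.3). For constant distortion and $\delta=1/n$, ignoring logarithms, this gives the following dimensions.

| | $1<k<2$ | $k=2$ | $2<k<3$ | $k\ge3$ |
|---|---|---|---|---|
| arbitrary estimator | $1$ | $1$ | $n^{1-2/k}$ | $n^{1-2/k}$ |
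| convex estimator | $n^{1/k}$ | $1$ | $n^{1/k}$ | $n^{1-2/k}$ |

For $k=1$, let $\epsilon\le1$, $\delta\le1/50$ and $\log n\ge20d/(\epsilon\delta)$. We prove that oblivious $(1+\epsilon)$-embeddings of $d$-dimensional subspaces require $\log(2r)=\Omega(d/(\epsilon\delta))$, whatever the target norm (Theorem 5.3). For a single vector, the optimal dimension is $\exp(\Theta(1/(\epsilon\delta)))$. We know of no earlier lower bound that is superpolynomial in $1/\epsilon$, even for the target $\ell_1$.

Theorem 6.1 extends the bounds for small $\delta$ to all symmetric norms, with a polylogarithmic loss in distortion. All our bounds count rows. We do not bound the number of random bits, and for $k>1$ we do not optimize the dependence on $\epsilon$.

**An Alternative Perspective of Our Results:** One can ask for a distributional Johnson–Lindenstrauss lemma in $\ell_k$ in which the designer also chooses the target space. Our results give its exact exponent. The exponent is $0$ at $k=2$, yet it tends to $1/2$ as $k\to2$. Among the other values of $k$, it is smallest at $k=3$, where it equals $1/3$.

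**Informal Ideas:** The upper bound writes $\|x\|_k$ in terms of the averages of the $s$ largest coordinates, a representation also used in [5]. Each average is estimated from subsampled hash tables, in the tradition of [15, 8, 7]. Related norm estimators on such tables appear in [21, 12, 19]. We repeat scale $s$ about $s^{1/k}$ times, which is just enough to absorb the largest coordinate. Each repetition needs about $(n/s)^\kappa$ cells. For $k\ge3$ the finest scale is the most expensive one, so the repetitions are free.

The lower bound shows that every sketch has this structure. We feed it Gaussian vectors with two different support sizes. Columns of small leverage behave in a Euclidean way: their contribution grows like the square root of the support size. For $k\ne2$ this is the wrong rate, so the estimate must come from a small *core* of exceptional columns. Convexity prevents these columns from being long, and hence there must be many of them. Gaussian inputs of varying sparsity were also used in [22].

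For $k=1$ we use heavy-tailed inputs, as does a lower bound in [19]. We show that no norm of an $r$-dimensional image of such an input can be sharply concentrated. The proof enlarges one coordinate of a successful input to produce a failing input, and shows that the failing input identifies the coordinate.

## 1.1 Roadmap

Section 2 constructs the sketch. Section 3 shows that every sketch has small cores, and Section 4 derives the lower bound for $k>1$. Section 5 treats $k=1$. Section 6 extends the results to symmetric norms.

## 2 Convex Sketches

Throughout, $n\ge2$, logarithms are natural, and all maps are assumed measurable.

**Fact 2.1.** *Let $S$ be a random $r\times n$ matrix and let $\Phi:\mathbb R^r\to\mathbb R$ be a random function with convex sublevel sets. Suppose that $P(\|x\|\le\Phi(Sx)\le D\|x\|)\ge1-\delta$ for every $x$. Then for every $D'>D$ there is a $(D',3\delta)$-sketch of dimension $r$.*

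*Proof.* The set $B=\{z:\Phi(z)\le D,\ \Phi(-z)\le D\}$ is symmetric and convex. If it is empty, take $N=0$. Otherwise its gauge is a seminorm on its span. Let $N$ be $D'$ times this gauge, composed with the orthogonal projection onto the span.

For $\|x\|=1$, apply the hypothesis to $x$, $-x$ and $D'x$. With probability at least $1-3\delta$, we have $Sx\in B$ and $D'Sx\notin B$. Then $1\le N(Sx)\le D'$. □

This covers every convex estimator $\hat F$ of $F_k$, by taking $\Phi=\max\{\hat F,0\}^{1/k}$.

**Fact 2.2.** *Let $N$ be a seminorm on $\mathbb R^r$ and let $W_i$ be independent symmetric random vectors. Then:*

1. *$E\,N(\sum_iW_i)^2\le r\sum_iE\,N(W_i)^2$.*
2. *$P(\max_iN(W_i)>a)\le2P(N(\sum_iW_i)>a)$ for every $a$.*

*Proof.* John's theorem gives a Euclidean seminorm with $|z|\le N(z)\le\sqrt r\,|z|$, which proves the first claim. For the second, condition on all $W_i$ up to sign, and pick $i$ with $N(W_i)>a$. Since $2N(W_i)\le N(w+W_i)+N(w-W_i)$ for every $w$, at least one sign of $W_i$ makes the seminorm of the sum exceed $a$. □

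Let $x_1^*\ge x_2^*\ge\cdots$ be the absolute values of the entries of $x$, padded with zeros. For an integer $s\ge1$, define

$$A_s(x)=\frac1s\sum_{i\le s}x_i^*=\min_{\tau\ge0}\Big\{\tau+\frac1s\sum_i(|x_i|-\tau)_+\Big\}.\tag{1}$$

The minimum is attained at $\tau=x_s^*$. The function $A_s$ is a norm, and $A_s(x)\le\min\{\|x\|_\infty,\|x\|_1/s\}$.

**Definition 2.3.** *An $(s,L,b)$-table is a random linear map $S:\mathbb R^n\to\mathbb R^{Lb}$ made of $L$ independent repetitions with $b$ cells each. In each repetition, every index $i$ is independently kept with probability $1/s$. If it is kept, $x_i$ is added to a uniformly random cell with a uniformly random sign.*

**Lemma 2.4.** *Fix $k>1$. Let $s\in[n]$ and $\eta,\gamma\in(0,1/2]$, and put $\ell=\min\{s^{1/k},\gamma^{-1/(k-1)}\}$. There is an $(s,L,b)$-table $S$ with $Lb\le\ell\,(n/s)^\kappa(\eta^{-1}\log(2n/\gamma))^{O_k(1)}$ such that, for every $x$,*
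$$P\big(|A_L(Sx)-A_s(x)|\le\eta\,s^{-1/k}\|x\|_k\big)\ge1-\gamma.$$

*Proof.* For a sufficiently large constant $C_k$, set
$$q=\lceil C_k\eta^{-1}\log(2n/\gamma)\rceil,\qquad Q=q^{2k},\qquad\Lambda=q^{(2k+4)/(k-1)}\ell,$$
$$L=\lceil q^{2k+3}\Lambda\rceil,\qquad b=\lceil q^{4k+2}(n/s)^\kappa\rceil.$$
We use Bernstein's inequality in the following form.

> (B) A sum of independent terms, each within $q^{-2}$ of its mean and with total variance at most $q^{-3}$, deviates from its mean by more than $1/q$ with probability at most $2e^{-q/3}$.

Normalize so that $\|x\|_k^k=s$. Call an entry *small* if $|x_i|\le q^{-2}$, *large* if $|x_i|>\Lambda$, and *medium* otherwise. Let $u$ be the medium part of $x$. It has at most $sQ$ nonzero entries, and $\|u\|_1\le sQ$. The large entries have total absolute value at most $s\Lambda^{1-k}\le s/q$. Hence
$$|A_s(x)-A_s(u)|\le2/q.\tag{2}$$

*Large entries.* If $\ell=s^{1/k}$, there are none. Otherwise, the expected number kept in all repetitions is at most $L\Lambda^{-k}\le2\ell^{1-k}/q\le\gamma/2$. So with probability at least $1-\gamma/2$, none is kept.

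*Small entries.* Their squares sum to at most $s(n/s)^\kappa$. For $k\le2$ this follows from $x_i^2\le|x_i|^k$, and for $k>2$ from Hölder's inequality. Their contribution to one cell has mean zero and variance at most $(n/s)^\kappa/b\le q^{-3}$. By (B), we may assume that it is at most $1/q$ in absolute value in every cell. Then
$$|A_L(Sx)-A_L(Su)|\le1/q.\tag{3}$$

*Sampling the medium entries.* Let $y$ list the kept medium entries of all repetitions, and put $Y_\tau=L^{-1}\sum_j(|y_j|-\tau)_+$. This is a sum of independent terms in $[0,q^{-2k-3}]$, with
$$E\,Y_\tau=\frac1s\sum_i(|u_i|-\tau)_+\le Q.$$
Its variance is therefore at most $q^{-3}$. Apply (B) to every multiple $\tau$ of $1/q$ in $[0,\Lambda+1]$. Rounding $\tau$ up to this grid increases the objective in (1) by at most $1/q$. We obtain
$$|A_L(y)-A_s(u)|\le2/q,\qquad\|y\|_1\le2QL.\tag{4}$$
By Chernoff's bound, each repetition keeps at most $2Q$ medium entries, except with probability $e^{-Q/3}$.

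*Hashing the medium entries.* Condition on a sample with these properties, and assign cells to the entries of $y$ one at a time. Call an entry *late* if its cell already contains an entry of $y$. Given the past, this has probability at most $2Q/b$.

The total absolute value of the late entries, divided by $L$, is thus stochastically dominated by a sum of independent terms in $[0,q^{-2k-3}]$ with mean at most $4Q^2/b\le1/q$. By (B), we may assume that it is at most $2/q$. Once the late entries are deleted, $y$ and $Su$ have the same nonzero absolute values. Hence
$$|A_L(Su)-A_L(y)|\le4/q.\tag{5}$$

Apart from the event on large entries, we have excluded at most $nq^{O_k(1)}$ events, each of probability at most $2e^{-q/3}$. Their total probability is at most $\gamma/2$. By (2)–(5), the error is at most $9/q\le\eta$. □

It remains to combine the scales by a norm. Let $k'=k/(k-1)$. Let $\mathcal Y$ be the set of sequences $y_1\ge\dots\ge y_n\ge y_{n+1}=0$ with $\|y\|_{k'}\le1$.

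---

**Algorithm 2.5.** *Convex Sketch*$(k,\epsilon,\delta)$

1. Put $s_1=1$ and $s_{j+1}=\lfloor(1+\epsilon)s_j\rfloor+1$. Let $s_1,\dots,s_J$ be the terms that are at most $n$. For $i\in[n]$, let $j(i)$ be the largest $j$ with $s_j\le i$.

2. For each $j\le J$, draw the $(s_j,L_j,b_j)$-table $S_j$ of Lemma 2.4 with $\eta=\epsilon/(2+2\log n)$ and $\gamma=\delta/J$.

3. Maintain $Sx=(S_1x,\dots,S_Jx)$.

4. Output $N(Sx)$, where
$$N(z_1,\dots,z_J)=\max_{y\in\mathcal Y}\sum_{i=1}^n i\,(y_i-y_{i+1})\,A_{L_{j(i)}}(z_{j(i)}).$$

---

**Theorem 2.6.** *Fix $k>1$. For all $\epsilon,\delta\in(0,1/2]$, there is a $(1+\epsilon,\delta)$-sketch for $\ell_k^n$ of dimension at most $\mu_k(n,\delta)\,(\epsilon^{-1}\log(2n/\delta))^{O_k(1)}$.*

*Proof.* The function $N$ is a maximum of nonnegative combinations of seminorms, so it is a seminorm. Since $J=O(\epsilon^{-1}\log n)$, the dimension bound follows from Lemma 2.4.

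Let $\|x\|_k=1$. Duality and summation by parts give
$$\max_{y\in\mathcal Y}\sum_i i\,(y_i-y_{i+1})A_i(x)=1.$$
Because $s_{j(i)}\le i\le(1+\epsilon)s_{j(i)}$, we have $A_i(x)\le A_{s_{j(i)}}(x)\le(1+\epsilon)A_i(x)$.

With probability at least $1-\delta$, all tables succeed. In that case, replacing each $A_{s_{j(i)}}(x)$ by its estimate changes the sum for any $y\in\mathcal Y$ by at most
$$2\eta\sum_i(y_i-y_{i+1})\,i^{1/k'}=2\eta\sum_iy_i\big(i^{1/k'}-(i-1)^{1/k'}\big)\le2\eta\sum_{i\le n}\frac1i\le\epsilon.$$
Here we used $y_i\le i^{-1/k'}$ and $i^{1/k'}-(i-1)^{1/k'}\le i^{-1/k}$. Thus $1-\epsilon\le N(Sx)\le1+2\epsilon$. To finish, run the algorithm with $\epsilon/5$ and rescale $N$. □

## 3 Cores of a Sketch

In this section $\|\cdot\|$ is any *symmetric* norm, that is, a norm invariant under permutations and sign changes. Let $\varphi(s)$ be the norm of a vector with $s$ ones and $n-s$ zeros, normalized so that $\varphi(1)=1$. Put
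$$\psi(s)=\varphi(s)/\sqrt s.$$
For the Euclidean norm, $\psi$ is constant.

Fix a $(D,\delta)$-sketch $(S,N)$ of dimension $r$ with $\delta\le1/50$, and let $v_i$ be the columns of $S$. Let $g$ be a standard Gaussian vector, independent of everything else. For $T\subseteq[n]$, let $g_T$ be $g$ with the entries outside $T$ set to zero. Given the sketch, $Sg_T$ has covariance $\Sigma_T=\sum_{i\in T}v_iv_i^\top$.

Let $\sigma\ge1$ be such that $P(\|g_T\|\le\sigma\varphi(|T|))\ge0.9$ for all nonempty $T$. One can always take $\sigma=\sqrt{2\log(20n)}$. For $\ell_k$, Markov's inequality allows the constant $\sigma=(10E|g_1|^k)^{1/k}$. Put
$$K=80D\sigma.$$

Since $P(|g_i|<1/20)\le0.04$, with probability at least $0.92$ at least half of the entries indexed by $T$ satisfy $|g_i|\ge1/20$. Then $\|g_T\|\ge\varphi(|T|)/40$. So for every nonempty $T$ chosen independently of the sketch,
$$P\big(N(Sg_T)\ge\varphi(|T|)/40\big)\ge0.9,\qquad P\big(N(Sg_T)\le K\varphi(|T|)/80\big)\ge0.88.\tag{6}$$

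We use three known results.

**Theorem 3.1.** *(from [2, 20, 13])*

1. *(Anderson [2].) Let $G,G'$ be centered Gaussian vectors with $\mathrm{Cov}(G)\preceq\mathrm{Cov}(G')$. Then $P(N(G)\le a)\ge P(N(G')\le a)$ for every seminorm $N$ and every $a$.*

2. *(Matrix Chernoff [20, Section 5.1].) Let $X$ be a sum of independent positive semidefinite matrices of order at most $r$, each of operator norm at most $\alpha$. Then*
$$E\lambda_{\max}(X)\le2\lambda_{\max}(EX)+\alpha\log r,$$
$$P\big(\lambda_{\min}(X)\le\tfrac12\lambda_{\min}(EX)\big)\le r\exp\big(-\lambda_{\min}(EX)/(8\alpha)\big).$$

3. *(Cohen et al. [13, Lemma 1].) For $v_1,\dots,v_t\in\mathbb R^r$ and $\alpha>0$, there are weights $w_i\in[0,1]$, at most $r/\alpha$ of them different from $1$, such that $w_iv_i^\top(\sum_jw_jv_jv_j^\top)^+v_i\le\alpha$ for all $i$.*

**Definition 3.2.** *Let $T$ be a random set of fixed size, independent of the sketch. A subset $H\subseteq T$, determined by $T$ and the sketch, is a* core *of $T$ if*
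$$P\big(N(Sg_H)\ge\varphi(|T|)/80\big)\ge2/3.$$

By (6) and the triangle inequality, $H$ is a core whenever
$$P\big(N(Sg_{T\setminus H})\le\varphi(|T|)/80\big)\ge0.78.\tag{7}$$

**Lemma 3.3.** *Let $s,M$ be positive integers with $t=sM\le n$.*

1. *If $\psi(s)\ge7K\psi(t)$, then some random set of size $s$ has a core $H$ with*
$$E|H|\le20K^2\,r\log(2r)\,\psi(t)^2/\psi(s)^2.$$

2. *If $\psi(t)\ge7K\psi(s)$, then $[t]$ has a core $H$ with $|H|\le8Mr\log(10r)$.*

*Proof.* Split $[t]$ into $s$ blocks of size $M$. Let $U$ contain one uniformly random element from each block, chosen independently.

For the first claim, put
$$\rho=\frac{\psi(s)^2}{\psi(t)^2}\ge49K^2,\qquad\alpha=\frac{\rho}{20K^2M\log(2r)}.$$
The leverage scores $\tau_i=v_i^\top\Sigma_{[t]}^+v_i$, $i\in[t]$, sum to at most $r$. Take $T=U$ and $H=\{i\in U:\tau_i>\alpha\}$. Then $E|H|\le r/(\alpha M)$, which is the stated bound.

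Condition on the sketch, and choose coordinates on the range of $\Sigma_{[t]}$ in which this matrix is the identity. Then $\Sigma_{U\setminus H}$ is a sum of independent matrices of norm at most $\alpha$, and its mean is at most $I/M$. By matrix Chernoff and Markov's inequality, with probability at least $0.9$,
$$\Sigma_{U\setminus H}\preceq10\Big(\frac2M+\alpha\log(2r)\Big)\Sigma_{[t]}\preceq\frac{\rho}{K^2M}\Sigma_{[t]}=\Big(\frac{\varphi(s)}{K\varphi(t)}\Big)^2\Sigma_{[t]}.$$
Anderson's inequality and the second bound in (6), applied to $[t]$, give (7).

For the second claim, take $T=[t]$ and $\alpha=1/(8M\log(10r))$. Let $w_i$ be the weights from Theorem 3.1, and let $H=\{i:w_i\ne1\}$. Then $|H|\le r/\alpha$.

Put $\Sigma'=\sum_{i\le t}w_iv_iv_i^\top$, and choose coordinates on its range in which it is the identity. Then $\sum_{i\in U}w_iv_iv_i^\top$ has mean $I/M$ and independent summands of norm at most $\alpha$. By matrix Chernoff, with probability at least $0.9$,
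$$\Sigma_{[t]\setminus H}\preceq\Sigma'\preceq2M\sum_{i\in U}w_iv_iv_i^\top\preceq2M\,\Sigma_U.$$
Apply Anderson's inequality and the second bound in (6) to $U$. With probability at least $0.78$,
$$N(Sg_{[t]\setminus H})\le\sqrt{2M}\,K\varphi(s)/80\le\varphi(t)/80.$$
This is (7). □

## 4 A Lower Bound for Frequency Moments

We keep the notation of Section 3 and take the norm to be $\ell_k$ with $k>1$. Thus $\varphi(s)=s^{1/k}$, and $K$ depends only on $k$ and $D$. Call a column *long* if $N(v_i)>D$. The failure probability enters through the following lemma.

**Lemma 4.1.** *Let $T$ be a fixed set of size $s$, and let $W$ be the sum of $N(v_i)$ over the long columns in $T$. For $0<\beta\le1$,*
$$P\big(W>2\beta Ds^{1/k}\big)\le C_k\,\delta s^{1-1/k}/\beta,$$
*where $C_k$ depends only on $k$.*

*Proof.* For each $j\ge0$ with $2^j\le s$, let $n_j$ count the indices $i\in T$ with $N(v_i)>D2^{j/k}$. Given the sketch, a uniformly random subset of $T$ of size $2^j$ contains such an index with probability at least
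$$1-e^{-2^jn_j/s}\ge\tfrac12\min\{1,2^jn_j/s\}.$$
Put random signs on this subset. The resulting input has norm $2^{j/k}$. By Fact 2.2 and the guarantee of the sketch,
$$E\min\{1,2^jn_j/s\}\le4\delta.$$
Random signs on all of $T$ show in the same way that $\max_{i\in T}N(v_i)\le Ds^{1/k}$, except with probability $2\delta$. When this holds, $W\le2Ds^{1/k}Z$, where
$$Z=\sum_j\frac{2^{j/k}n_j}{s^{1/k}}=\sum_j\Big(\frac s{2^j}\Big)^{1-1/k}\,\frac{2^jn_j}s.$$
Each coefficient $(s/2^j)^{1-1/k}$ is at least one. Therefore
$$E\min\{1,Z\}\le4\delta\sum_j(s/2^j)^{1-1/k}=O_k(\delta s^{1-1/k}).$$
Markov's inequality completes the proof. □

**Corollary 4.2.** *There is $c_0=c_0(k,D)>0$ with the following property. If $s=1$ or $\delta s^{1-1/k}\le c_0$, then every core $H$ of a set $T$ of size $s$ satisfies $E|H|\ge s^{1/k}/(400D)$.*

*Proof.* A core is nonempty with probability at least $2/3$, which settles $s=1$.

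Otherwise, condition on $T$ and apply Lemma 4.1 with $\beta=1/(3200D)$. For small enough $c_0$, we have $W\le s^{1/k}/1600$ with probability at least $0.9$. By Markov's inequality over $g$, the sum of $|g_i|N(v_i)$ over the long columns in $T$ is then at most $s^{1/k}/160$, with overall probability at least $0.8$.

By the definition of a core, $D\sum_{i\in H}|g_i|\ge s^{1/k}/160$ with probability at least $2/3-0.2>0.4$. Take expectations, and recall that $H$ is independent of $g$. □

**Theorem 4.3.** *Fix $k>1$ with $k\ne2$, and fix $D\ge1$. There is $c=c(k,D)>0$ such that every $(D,\delta)$-sketch for $\ell_k^n$ with $0<\delta\le1/50$ satisfies*
$$r\log(2r)\ge c\,\mu_k(n,\delta).$$

*Proof.* Put $s_*=1$ if $k\ge3$, and $s_*=\min\{n,\delta^{-k/(k-1)}\}$ otherwise. Then
$$\mu_k(n,\delta)=s_*^{1/k}(n/s_*)^\kappa,\qquad\delta s_*^{1-1/k}\le1.$$
Since $k\ne2$, there is an integer $M_0=M_0(k,D)$ with $M_0^{|1/k-1/2|}\ge7K$. Let $c_1=\min\{1/M_0,\ c_0^{k/(k-1)}\}$. Corollary 4.2 applies to size one and to all sizes at most $c_1s_*$.

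Suppose that $k>2$. We may assume $n\ge M_0$, since otherwise $\mu_k(n,\delta)$ is bounded by a constant. Take $s=\max\{1,\lfloor c_1s_*\rfloor\}$ and $M=\lfloor n/s\rfloor\ge M_0$. The first part of Lemma 3.3 and Corollary 4.2 give
$$\frac{20K^2\,r\log(2r)}{M^{1-2/k}}\ge\frac{s^{1/k}}{400D}.$$
The claim follows because $s\ge c_1s_*/2$ and $M\ge n/(2s_*)$.

Suppose that $k<2$. We may assume $c_1s_*\ge M_0$, for the same reason. Take $M=M_0$, and let $t$ be the largest multiple of $M$ that is at most $c_1s_*$. The second part of Lemma 3.3 and Corollary 4.2 give
$$8M_0\,r\log(10r)\ge\frac{t^{1/k}}{400D}.$$
The claim follows because $t\ge c_1s_*/2$. □

## 5 The First Moment

Let $\xi\in\mathbb R^n$ have independent entries with density $1/(2t^2)$ on $|t|\ge1$. Thus $P(|\xi_i|>t)=1/t$ for $t\ge1$.

**Fact 5.1.** *For $0<\gamma<1$, we have $\big|\|\xi\|_1-n\log n\big|\le4n/\gamma$ with probability at least $1-\gamma$.*

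*Proof.* Except with probability $\gamma/2$, every entry satisfies $|\xi_i|\le2n/\gamma$. The sum of the $|\xi_i|$ that satisfy this bound has mean $n\log n+n\log(2/\gamma)$ and variance at most $2n^2/\gamma$. Apply Chebyshev's inequality with deviation $2n/\gamma$. □

The next lemma says that in dimension $r$, no seminorm concentrates substantially better than the $\ell_1^r$ norm does in Fact 5.1.

**Lemma 5.2.** *There is an absolute constant $c>0$ with the following property. For every fixed $r\times n$ matrix $S$, every seminorm $N$ on $\mathbb R^r$, every $a>0$ and every $0<\epsilon\le2$,*
$$P\big(N(S\xi)\notin[a,(1+\epsilon)a]\big)\ge\min\Big\{\frac1{10},\ \frac c{\epsilon\log(2r)}\Big\}.$$

*Proof.* Scale so that $a=1$. Let $G$ be the set of vectors $x$ with all $|x_i|\ge1$ and $1\le N(Sx)\le1+\epsilon$. Let $p=P(\xi\notin G)$, and assume $p\le1/10$.

For $x\in G$, let $f_x$ be the subgradient of $N$ at $Sx$ of least Euclidean length. It is a linear functional with $|f_x|\le N$ and $f_x(Sx)=N(Sx)$. Writing $v_i$ for the columns of $S$, define
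$$y_i(x)=x_if_x(v_i),\qquad y_{\max}(x)=\max_iy_i(x).$$
Then $\sum_iy_i(x)\ge1$, and in particular $y_{\max}(x)>0$.

*Step 1: enlarging one coordinate.* Fix $\lambda>1$. Let $x^{(i)}$ be $x$ with its $i$-th entry multiplied by $\lambda$. Call $i$ *decisive* for $x$ if $x\in G$ and
$$(\lambda-1)\,y_i(x)>\epsilon+y_{\max}(x).$$
In that case $f_x(Sx^{(i)})>1+\epsilon+y_{\max}(x)$, so $x^{(i)}\notin G$.

We claim that the sets $E_i=\{x^{(i)}:i\text{ is decisive for }x\}$ are pairwise disjoint. Suppose that $x^{(i)}=z^{(j)}$, where $i\ne j$, the index $i$ is decisive for $x$, and $z\in G$. Then $z$ is obtained from $x^{(i)}$ by dividing the entry $x_j$ by $\lambda$. Hence
$$N(Sz)\ge f_x(Sz)=f_x(Sx^{(i)})-(1-1/\lambda)\,y_j(x)>1+\epsilon,$$
which contradicts $z\in G$.

The map $x\mapsto x^{(i)}$ multiplies volume by $\lambda$ and density by $\lambda^{-2}$. So $P(\xi\in E_i)=\lambda^{-1}P(i\text{ is decisive for }\xi)$. Summing over the disjoint sets $E_i$, all of which lie outside $G$, we get
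$$E\,\#\{i:i\text{ is decisive for }\xi\}\le\lambda p.\tag{8}$$

*Step 2: an upper bound on the contributions.* If $y_{\max}(x)\ge\epsilon$, a maximizing index is decisive for $\lambda=4$. By (8), the set $G'=\{x\in G:y_{\max}(x)<\epsilon\}$ has probability at least $1-5p$.

For $x\in G'$ and $0<u\le\epsilon$, every index with $y_i(x)\ge u$ is decisive for $\lambda=4\epsilon/u$. Hence
$$E\big[\mathbf 1_{G'}(\xi)\,\#\{i:y_i(\xi)\ge u\}\big]\le4\epsilon p/u.$$
For $u>\epsilon$, the left side is zero. Integrating over $u\ge\theta$, for any $0<\theta<1$, gives
$$E\Big[\mathbf 1_{G'}(\xi)\sum_i(y_i(\xi)-\theta)_+\Big]\le4\epsilon p\log(2/\theta).\tag{9}$$

*Step 3: a lower bound from the dimension.* By Fact 2.2,
$$1-\exp\Big(-\sum_i\min\{1,N(v_i)/3\}\Big)\le P\big(\max_i|\xi_i|N(v_i)>3\big)\le2p\le\tfrac15.$$
The sum in the exponent is therefore less than one, and so $\sum_iN(v_i)\le3$.

Put $\zeta=1/(480r)$, $I=\{i:|\xi_i|N(v_i)>\zeta\}$ and $V=\sum_{i\notin I}\xi_iv_i$. Then $E|I|\le3/\zeta$. Since $E[\xi_i^2\mathbf 1_{|\xi_i|\le t}]\le t$ for every $t>0$, Fact 2.2 also gives $E\,N(V)^2\le3r\zeta$.

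Thus, with probability at least $1-5p-0.2\ge0.3$, we have $\xi\in G'$, $|I|\le30/\zeta$ and $N(V)\le1/4$. Take $\theta=\zeta/120$. On this event,
$$\sum_i(y_i(\xi)-\theta)_+\ge\sum_{i\in I}y_i(\xi)-\theta|I|\ge1-N(V)-\tfrac14\ge\tfrac12.$$
Comparing with (9) gives $0.15\le4\epsilon p\log(115200\,r)$. □

**Theorem 5.3.** *Let $d\ge1$, $0<\epsilon\le1$, $0<\delta\le1/50$ and $\log n\ge20d/(\epsilon\delta)$. Suppose that a convex sketch of dimension $r$ satisfies, for every subspace $Y\subseteq\mathbb R^n$ of dimension at most $d$,*
$$P\big(\|x\|_1\le N(Sx)\le(1+\epsilon)\|x\|_1\ \text{ for all }x\in Y\big)\ge1-\delta.$$
*Then $\log(2r)=\Omega(d/(\epsilon\delta))$. For $d=1$, dimension $\exp(O(1/(\epsilon\delta)))$ suffices.*

*Proof.* Let $Y$ be spanned by $d$ independent copies of $\xi$. Apply Fact 5.1 with $\gamma=\delta/d$. With probability at least $1-\delta$, all copies have $\ell_1$ norm in $(1\pm\epsilon/5)\,n\log n$. So with probability at least $1-2\delta$, all $d$ estimates lie in $[a,(1+2\epsilon)a]$, where $a=(1-\epsilon/5)\,n\log n$.

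Fix an outcome $(S,N)$ for which this event still has probability at least $1-2\delta$. Let $p$ be the probability that one estimate misses the interval. Then $(1-p)^d\ge1-2\delta$, so $p\le3\delta/d<1/10$. Lemma 5.2 gives $c/(2\epsilon\log(2r))\le3\delta/d$, as required.

For $d=1$, take a matrix of independent standard Cauchy variables, as in [14]. Then $Sx$ is distributed as $\|x\|_1$ times a vector of $r$ independent Cauchy variables. The truncation argument of Fact 5.1 shows that the $\ell_1$ norm of this vector is $\frac2\pi r(\log r\pm O(1/\delta))$ with probability at least $1-\delta$. Hence a multiple of the $\ell_1$ norm is a valid estimator once $\log r\ge C/(\epsilon\delta)$. □

For general $d$, the lower bound matches the dimension $\exp(\tilde O(d/(\epsilon\delta)))$ of [19, Corollary 1.2] up to logarithmic factors in the exponent.

## 6 An Extension: Symmetric Norms

Let $\|\cdot\|$ be a symmetric norm, with $\varphi$ and $\psi$ as in Section 3. A *scale* is a power of two in $[1,n]$. For a scale $s$, put
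$$R(s)=\max_{t\ge s}\ \psi(s)^2/\psi(t)^2,$$
where $t$ ranges over scales. Call $s$ *$\Delta$-Euclidean* if $1/\Delta\le\psi(t)/\psi(s)\le\Delta$ for all scales $t\ge s$. Define
$$\nu_\Delta=\max\{\varphi(s)R(s):s\text{ is a scale that is not }\Delta\text{-Euclidean}\},$$
with $\nu_\Delta=1$ if there is no such scale.

**Theorem 6.1.** *The following statements hold for every symmetric norm on $\mathbb R^n$, with absolute constants.*

1. *Every $(D,\delta)$-sketch with $\delta\le1/(50n)$ satisfies $r\log(2r)=\Omega(\nu_\Delta/\Delta^3)$, where $\Delta=560D\sqrt{2\log(20n)}$.*

2. *For all $\Delta\ge1$ and $0<\delta\le1/2$, there is an $(O(\Delta^2\log^2(n/\delta)),\delta)$-sketch of dimension $O(\nu_\Delta\log^2(n/\delta))$.*

*Proof.* *Lower bound.* In the notation of Section 3, $\Delta=7K$. With probability at least $0.98$, all columns satisfy $N(v_i)\le D$. This event and the event in Definition 3.2 hold together with probability at least $0.6$. Let $s$ be a scale that is not $\Delta$-Euclidean.

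If $R(s)>\Delta^2$, apply the first part of Lemma 3.3 to the scale $t$ that attains $R(s)$. On the event above, $\varphi(s)/80\le N(Sg_H)\le D\sum_{i\in H}|g_i|$. Therefore
$$\frac{0.6\,\varphi(s)}{80D}\le E|H|\le\frac{20K^2\,r\log(2r)}{R(s)},$$
and so $r\log(2r)=\Omega(\varphi(s)R(s)/\Delta^3)$.

If $R(s)\le\Delta^2$, then some scale $t=sM$ has $\psi(t)>\Delta\psi(s)$. Apply the second part of Lemma 3.3. Fact 2.2, used for each outcome of the sketch in which all $N(v_i)\le D$, gives
$$0.6\,(\varphi(t)/80)^2\le rD^2\cdot8Mr\log(10r).$$
Since $\varphi(t)^2/M>\Delta^2\varphi(s)^2\ge D^2\varphi(s)^2$, we obtain $r\log(2r)=\Omega(\varphi(s))=\Omega(\varphi(s)R(s)/\Delta^2)$.

*Upper bound.* Let $q=C\log(n/\delta)$ for a large constant $C$, so that there are at most $q$ scales. For every scale $s$,
$$\varphi(s)x_s^*\le\varphi(s)A_s(x)\le\|x\|\le q\max_t\varphi(t)x_t^*,\tag{10}$$
where $t$ ranges over scales. The middle inequality follows by averaging over permutations of the $s$ largest entries. The last follows by splitting the ranks into the intervals $[t,2t)$.

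Let $s_0$ be the smallest $\Delta$-Euclidean scale. It exists because the largest scale is $\Delta$-Euclidean. For each scale $s\le s_0$, draw an $(s,L_s,b_s)$-table $S_s$ with $L_s=\lceil q\varphi(s)\rceil$. Take $b_s=\lceil R(s)\rceil$ for $s<s_0$, and $b_{s_0}=1$. In both cases $R(s)/b_s\le\Delta^2$. The estimate is
$$N(Sx)=\max_{s\le s_0}\varphi(s)A_{L_s}(S_sx).$$
Either $s_0=1$ or $\varphi(s_0)\le2\varphi(s_0/2)\le2\nu_\Delta$. So the dimension is $O(q^2\nu_\Delta)$.

To bound the estimate from above, fix $s\le s_0$ and normalize so that $\|x\|=\varphi(s)$. By (10), the $s$ largest entries have total absolute value at most $s$, and each is at most $\varphi(s)\le L_s/q$. By Chernoff's bound, their kept copies have total absolute value at most $2L_s$, except with probability $e^{-q/3}$.

The other entries are at most $1$ in absolute value, and their squares sum to at most
$$\sum_{t\ge s}t\,\varphi(s)^2/\varphi(t)^2\le qsR(s).$$
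Their contribution to a cell has variance at most $q\Delta^2$. By Bernstein's inequality, it is at most $2q\Delta$ in absolute value, except with probability $2e^{-q/3}$. Outside these events, $A_{L_s}(S_sx)\le2+2q\Delta$. Hence $N(Sx)\le4q\Delta\|x\|$.

To bound the estimate from below, let $t$ attain the maximum in (10), and put $s=\min\{t,s_0\}$. A binomial variable with integer mean has that mean as a median. So each repetition of $S_s$ keeps at least $t/s$ of the $t$ largest entries with probability at least $1/2$. Since $t=s$ or $b_s=1$, some cell then contains at least $t/s$ of them.

By the Paley–Zygmund inequality for random signs, that cell has absolute value at least $\frac12\sqrt{t/s}\,x_t^*$ with probability at least $3/16$. The repetitions are independent, so this occurs in at least $L_s/20$ of them, except with probability $e^{-\Omega(q)}$. Then
$$N(Sx)\ge\frac{\psi(s)\sqrt t\,x_t^*}{40}\ge\frac{\varphi(t)x_t^*}{40\Delta}\ge\frac{\|x\|}{40q\Delta}.$$

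We excluded $O(q^2n^2)$ events, each of probability $e^{-\Omega(q)}$. For large $C$, their total probability is at most $\delta$. Rescaling $N$ gives distortion $160q^2\Delta^2$. □
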